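\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newenvironment{proof}{{\it Proof:}}{ $\Box$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\maj}{\operatorname{maj}}

\begin{document}
\title{Proof of Uncomputability for the Correct-Decoding Exponent of the Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that no algorithm computes the optimal correct-decoding exponent of all discrete memoryless multiple-access channels with two senders and finite alphabets, even to within one bit. This holds both at fixed rates and at a fixed gradient. Hence the Dueck--K\"orner formula has no computable counterpart valid for all such channels. The proof is a reduction from the undecidability theorem of Bowen, Chapman and Vidick for tailored nonlocal games.
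\end{abstract}

\section{Introduction}

Consider block coding for a discrete memoryless channel $P$ at a rate $R$ above capacity. The best probability of correct decoding decays exponentially in the block length, with the exponent \cite{Arimoto73}, \cite{DK79}
\begin{equation}\label{eqDK}
E_c(R)=\min_{Q,\,W}\Big\{D(W\,\|\,P\,|\,Q)+\big|R-I(Q,W)\big|^+\Big\}.
\end{equation}
Here $Q$ is an input distribution, $W$ is a test channel, and $|t|^+=\max\{0,t\}$.

The computation of (\ref{eqDK}) is well understood. The iterations of \cite{Arimoto76} and \cite{JO20} work at a fixed slope, and that of \cite{TZ18} works at a fixed rate. Tridenski, Somekh-Baruch and Zamir \cite{TSZ20} proved global convergence for a family of iterations of both kinds; see also \cite{JO22}. These results rest on writing the exponent as a finite-dimensional minimization.

It is natural to seek such a computation for two senders. The multiple-access channel (MAC) has a single-letter capacity region \cite{Ahlswede71}, \cite{Liao72} and satisfies the strong converse \cite{Dueck81}, \cite{Ahlswede82}. A sharper converse is given in \cite{Kosut22}, and Gaussian versions in \cite{FT15}, \cite{HY26}. To our knowledge, neither a formula nor an algorithm has been found for the correct-decoding exponent of a general MAC with finite alphabets.

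In this paper we show that no such algorithm exists. From any Turing machine we construct a two-sender MAC and a rate pair, at which the exponent equals the elementary lower bound $R_1+R_2-\log|{\cal Y}|$ if and only if the machine halts. This excludes every general formula that can be evaluated to a prescribed accuracy, such as a single-letter expression with computable cardinality bounds. It also excludes every general iteration with a computable error bound. The alphabets in our construction grow with the machine, so formulas for particular channels or classes of channels remain possible.

Earlier undecidability results concern channels with memory \cite{EPG18}, and network coding and entropy functions with an unbounded number of variables \cite{Li23}, \cite{KY22}. The closest work is that of Leditzky, Alhejji, Levin and Smith \cite{LALS20}. They embed nonlocal games in MACs, and obtain NP-hardness for the ordinary capacity region and undecidability when the senders share entanglement. We borrow their device of a channel that outputs pure noise when its inputs fail a check. Our channel is memoryless, and our two senders are classical and independent.

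The undecidability itself comes from the theorem of Bowen, Chapman and Vidick \cite{BCV25}, which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20} in the framework of \cite{BCLV24}. Our contribution is to force the permutation matrices of that theorem to appear in an optimal code. For this, one sender transmits points of a finite plane, and the other transmits lines through them. An incident point and line are a standard example of mutual information that cannot be extracted \cite{CMRSV02}, and sets with several small projections are familiar from \cite{KT99}. We also use a selection argument akin to dependent random choice \cite{FS11}, and the usual noise test for dictator functions \cite{OD14}.

In Section~\ref{secExp} we define the exponent. Section~\ref{secRate} states the result for fixed rates, and Sections~\ref{secChannel} and~\ref{secCodes} complete its proof. Section~\ref{secGrad} treats a fixed gradient.

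\section{Correct-decoding exponent}\label{secExp}

Let $P(y\,|\,x_1,x_2)$ be a MAC with finite alphabets ${\cal X}_1$, ${\cal X}_2$, ${\cal Y}$. Logarithms are to base $2$. A code of length $n$ and rates $R=(R_1,R_2)$ consists of two lists, of $M_1\ge 2^{nR_1}$ and $M_2\ge 2^{nR_2}$ codewords, with repetitions allowed. The messages are independent and uniform. The maximum-likelihood decoder recovers both with probability
\begin{equation}\label{eqPc}
P_c=\frac{1}{M_1M_2}\sum_{{\bf y}\in{\cal Y}^n}\max_{i,\,j}\,P^n\big({\bf y}\,|\,{\bf x}_1(i),{\bf x}_2(j)\big).
\end{equation}
Let $E^{(n)}(R)=-\frac1n\log\max P_c$, the maximum being over all codes. Deleting the least successful message of a sender does not decrease $P_c$. So we may take $M_k=\lceil 2^{nR_k}\rceil$, and $E^{(n)}(R)$ is found by a finite search. Concatenation of codes shows that $nE^{(n)}(R)$ is subadditive. The correct-decoding exponent is
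\begin{equation}\label{eqEc}
E_c(R)\triangleq\lim_{n\to\infty}E^{(n)}(R)=\inf_n E^{(n)}(R).
\end{equation}
Each term of the sum in (\ref{eqPc}) is at most $1$, which gives the {\em counting bound}
\begin{equation}\label{eqCount}
E_c(R)\ \ge\ R_1+R_2-\log|{\cal Y}|.
\end{equation}
By (\ref{eqEc}), one can always compute upper bounds that converge to $E_c(R)$. The question is whether one can tell when they are close.

\section{Uncomputability for fixed $(R_1,R_2)$}\label{secRate}

\begin{thm}\label{thmMain}
{\em There is an algorithm that maps each Turing machine to a two-sender MAC with finite alphabets and rational transition probabilities, and to a pair $R$ of positive integers, such that equality holds in (\ref{eqCount}) if and only if the machine halts.}
\end{thm}

\medskip

\begin{cor}\label{corMain}
{\em Let the input consist of a two-sender MAC with finite alphabets and rational transition probabilities, and a rational pair $R$. No algorithm returns, on every input, a number within $1$ of $E_c(R)$. No algorithm produces, on every input, a sequence of lower bounds converging to $E_c(R)$. Both statements remain true if all transition probabilities are required to be positive.}
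\end{cor}

\begin{proof}
The $r$-fold product of $P$ has the exponent $rE_c(R)$ at the rates $rR$. So an algorithm with error $1$ yields one with any prescribed error. Convergent lower bounds also yield such an algorithm, when combined with (\ref{eqEc}). We could then confirm strict inequality in (\ref{eqCount}) whenever it holds. By Theorem~\ref{thmMain}, the non-halting machines would be recursively enumerable, which is false.

For the last statement, let $P_\delta=(1-\delta)P+\delta/|{\cal Y}|$. This channel is degraded from $P$ and satisfies $P_\delta\ge(1-\delta)P$. Its exponent therefore lies between $E_c(R)$ and $E_c(R)-\log(1-\delta)$.
\end{proof}

\medskip

The proof of Theorem~\ref{thmMain} uses three known results. To state the first, we recall some terminology. A {\em game} has finitely many questions $q$, with disjoint finite sets ${\cal Z}_q$ of variables. An answer to $q$ is a vector $\alpha\in\{\pm1\}^{{\cal Z}_q}$. The game specifies a distribution $\mu$ on pairs of questions and a set of rejected tuples $(q,q',\alpha,\alpha')$.

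A {\em strategy} assigns to each variable $z$ a Hermitian $n\times n$ matrix $A_z$ with $A_z^2=I$, so that the matrices of each ${\cal Z}_q$ commute. It answers $(q,q')$ by $(\alpha,\alpha')$ with probability
\[
\tfrac1n\operatorname{tr}\big(\Pi^q_\alpha\Pi^{q'}_{\alpha'}\big),\qquad
\Pi^q_\alpha\triangleq\prod_{z\in{\cal Z}_q}\frac{I+\alpha_zA_z}{2}.
\]
A {\em signed permutation matrix} has exactly one nonzero entry, equal to $\pm1$, in each row and each column.

\medskip

\begin{fact}[$\mathrm{TailoredMIP}^*=\mathrm{RE}$ \cite{BCV25}]\label{factGame}
{\em There is an algorithm that maps each Turing machine to a game with the following properties. If the machine halts, some strategy is never rejected, consists of signed permutation matrices, and has all matrices of ${\cal Z}_q\cup{\cal Z}_{q'}$ commuting whenever $\mu(q,q')>0$. If the machine does not halt, every strategy is rejected with probability at least $1/2$.}
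\end{fact}

\begin{fact}[Blowing-up lemma \cite{AGK76}]\label{factBlow}
{\em Fix a finite alphabet. If a set contains a fraction $2^{-o(n)}$ of the words of length $n$, then all but a fraction $o(1)$ of the words lie within Hamming distance $o(n)$ of it.}
\end{fact}

\begin{fact}[Friedgut--Kalai--Naor \cite{FKN02}, \cite{OD14}]\label{factFKN}
{\em There is an absolute constant $C$ with the following property. If the squared degree-one Fourier coefficients of $g:\{\pm1\}^n\to\{\pm1\}$ sum to $1-\delta$, then $g$ agrees with some function $u\mapsto\pm u_t$ on all but a fraction $C\delta$ of the inputs.}
\end{fact}

\medskip

We first replace the game by a system of equations.

\medskip

\begin{lemma}\label{lemEq}
{\em From a Turing machine one can compute a rational $\kappa>0$ and a finite set ${\cal S}$ of integer polynomials in noncommuting variables $z\in{\cal Z}$, with the following properties. If the machine halts, some signed permutation matrices $A=(A_z)$ satisfy $f(A)=0$ for all $f\in{\cal S}$. If it does not halt, then for every $n$ and all $n\times n$ signed permutation matrices $A$, some $f(A)$, $f\in{\cal S}$, has at least $\kappa n$ nonzero rows.}
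\end{lemma}

\begin{proof}
Take the game of Fact~\ref{factGame} and discard the questions that are never asked. For each pair with $\mu(q,q')>0$, put into ${\cal S}$ the polynomials $z^2-1$ and $zz'-z'z$ for $z,z'\in{\cal Z}_q\cup{\cal Z}_{q'}$. For each rejected $(q,q',\alpha,\alpha')$ with $\mu(q,q')>0$, add
\[
\prod_{z\in{\cal Z}_q}(1+\alpha_zz)\prod_{z\in{\cal Z}_{q'}}(1+\alpha'_zz).
\]
A product of commuting orthogonal projections with zero trace is zero. This proves the halting case.

Now suppose that each $f(A)$ has fewer than $\kappa n$ nonzero rows. All constants below can be computed from the game. Call an index $i$ {\em good} if column $i$ of every $f(A)$ vanishes. Each row of $f(A)$ has $O(1)$ nonzero entries, so all but $O(\kappa n)$ indices are good. Call an orbit, of a set of the underlying permutations, good if all its indices are good.

Fix $q,q'$ with $\mu(q,q')>0$, and consider the $r$ permutations of ${\cal Z}_q\cup{\cal Z}_{q'}$. For all but $O(\kappa n)$ indices $i$, every index reached from $i$ in at most $r$ steps is good. A product of $r+1$ permutations applied to such an $i$ has a repeated factor. The commutation relations bring its two copies together, and then they cancel. So the whole orbit of $i$ is reached in at most $r$ steps, and it is good.

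For $z\in{\cal Z}_q$, keep $A_z$ on the good orbits of ${\cal Z}_q$ and replace it by the identity on the other orbits. This gives a strategy. On the good orbits of ${\cal Z}_q\cup{\cal Z}_{q'}$, the matrices of both questions are unchanged. Hence, for a rejected tuple, $\Pi^q_\alpha\Pi^{q'}_{\alpha'}$ has $O(\kappa n)$ nonzero columns. Its norm is at most $1$, so the rejection probability is $O(\kappa)$. Choose $\kappa$ to make this smaller than $1/2$. Then the machine must halt.
\end{proof}

\section{Construction of the channel}\label{secChannel}

Sender~1 will transmit points, and Sender~2 will transmit lines whose slopes encode a {\em label}. The rates suffice for only half as many independent points and lines as are transmitted. In the intended code, each point and each line is used twice, at times related by a permutation. The labels record these permutations and allow the channel to check the equations ${\cal S}$.

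\smallskip
{\em Labels.} Let ${\cal W}$ be the set of all suffixes of the monomials in ${\cal S}$, including the empty monomial $\emptyset$. Write $f=\sum_{w\in{\cal W}}f_w\,w$. A label contains the signs
\[
v_w\ \ (w\in{\cal W}),\qquad \beta,\ \gamma,\qquad \beta_z,\ \gamma_z\ \ (z\in{\cal Z}),
\]
each in $\{\pm1\}$. We write $\xi\triangleq v_\emptyset$. The following pairs of functions of these signs are called {\em tests}:
\begin{align}
&(\beta,\ \beta_z),\qquad(\gamma,\ \gamma_z), && z\in{\cal Z},\label{eqTest1}\\
&(v_{w'},\ v_w),\qquad\big(\maj(v_{w'},\beta,\gamma),\ \maj(v_w,\beta_z,\gamma_z)\big), && w=zw'\in{\cal W},\label{eqTest2}
\end{align}
where $\maj$ is the majority function. Enumerate the tests as $(\varphi_k,\psi_k)$, $k=1,\dots,K$. Put $m_k=3^k$ and $m=m_K$.

A label also contains two {\em tags} $\eta,\zeta\in\{0,1\}^m$, and strings $\hat\eta_k,\hat\zeta_k\in\{0,1\}^{m_k}$ for every $k$. We denote the first $m_k$ bits of $\eta$ and $\zeta$ by $\eta_k$ and $\zeta_k$. Finally, a label contains a vector $\nu\in\Lambda^{2K}$, where $\Lambda\triangleq\{0,1\}^{2m+1}$.

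Let $\Sigma$ be the set of all labels. The {\em visible part} of $\sigma\in\Sigma$ is
\[
\bar\sigma\triangleq(\xi,\beta,\gamma,\eta,\zeta,\nu),
\]
and $\bar\Sigma$ is the set of all visible parts.

\smallskip
{\em Cells.} Let $\ell\ge2m+1$ be a parameter, and let $\F$ be the field with $2^\ell$ elements. Identify $\Lambda$, linearly over $\F_2$, with a subspace of $\F$, so that $(0,\dots,0,1)$ becomes the element $1$. Note that $\Sigma$ does not depend on $\ell$.

Each test $k$ has four {\em cells}, two on side $0$ and two on side $1$. A label assigns to each cell $c$ a slope $\lambda_c(\sigma)\in\Lambda$:
\[
\begin{array}{l|cc}
 & \text{side }0 & \text{side }1\\ \hline
\text{tag cell} & (\eta_k,\ \hat\zeta_k,\ 0) & (\hat\eta_k,\ \zeta_k,\ 0)\\
\text{data cell} & (\eta_k,\ \hat\zeta_k,\ \varphi_k) & (\hat\eta_k,\ \zeta_k,\ \psi_k)
\end{array}
\]
Here the strings are padded with zeros to length $m$, and the signs are read as bits. We index the $2K$ entries $\nu_c$ of $\nu$ by the cells of side $1$.

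Let $p$ assign a point $p_c=(a_c,b_c)\in\F^2$ to each cell. Define
\begin{equation}\label{eqViews}
u_c(p,\sigma)\triangleq a_c+\lambda_c(\sigma)\,b_c,\qquad
o_c(p,\sigma)\triangleq
\begin{cases}
b_c, & c\text{ on side }0,\\
a_c+\nu_c\,b_c, & c\text{ on side }1.
\end{cases}
\end{equation}
The values of $u_c$ for two different slopes determine $p_c$. The vector $o(p,\sigma)$ depends on $\sigma$ only through $\bar\sigma$.

\smallskip
{\em The channel.} The inputs are $x_1=p\in(\F^2)^{4K}$ and $x_2=(\sigma,u)\in\Sigma\times\F^{4K}$. They are {\em consistent} if $u=u(p,\sigma)$ and
\begin{equation}\label{eqLocal}
\sum_{w\in{\cal W}}f_w\,v_w=0\qquad\text{for all }f\in{\cal S}.
\end{equation}
The output alphabet is ${\cal Y}=\bar\Sigma\times\F^{4K}$. Consistent inputs produce the output $\big(\bar\sigma,\,o(p,\sigma)\big)$. All other inputs produce a uniformly random output. The rates are the integers
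\begin{equation}\label{eqRates}
R_1=4K\ell,\qquad R_2=2K\ell+\log|\bar\Sigma|.
\end{equation}
We apply this notation to blocks letter by letter. A block of length $n$ has $N\triangleq2Kn$ cells on each side.

\medskip

\begin{lemma}\label{lemDirect}
{\em If the machine halts, then equality holds in (\ref{eqCount}) for every $\ell\ge 2m+1$.}
\end{lemma}

\begin{proof}
Direct sums of the solution in Lemma~\ref{lemEq} give $n\times n$ solutions $A$ for arbitrarily large $n$. Given a visible word in $\bar\Sigma^n$, set
\[
v_w=w(A)\,\xi,\qquad\beta_z=A_z\beta,\qquad\gamma_z=A_z\gamma,
\]
as vectors in $\{\pm1\}^n$. Then (\ref{eqLocal}) holds at all times. Each test satisfies $\psi_k=A_z\varphi_k$ for its variable $z$. We write this as $\psi_k(t)=\epsilon_k(t)\,\varphi_k(\pi_k(t))$, with signs $\epsilon_k(t)$ and a permutation $\pi_k$.

Complete the label word by $\hat\eta_k(t)=\eta_k(\pi_k(t))$ and $\hat\zeta_k(\pi_k(t))=\zeta_k(t)$. Match each side-$1$ cell of test $k$ at time $t$ with the corresponding side-$0$ cell at time $\pi_k(t)$. The slopes of matched cells differ by $e$, where $e=1$ for data cells with $\epsilon_k(t)=-1$, and $e=0$ otherwise. Neither the matching nor $e$ depends on the visible word.

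The first codebook consists of all $p$ that have an arbitrary point $(a,b)$ in each side-$0$ cell, and the point $(a+eb,\,b)$ in its match. Its size is $2^{2N\ell}=2^{nR_1}$. Since $\F$ has characteristic $2$, matched cells have equal values of $u_c(p,\sigma)$. The second codebook consists of all $(\sigma,u)$ in which $\sigma$ is one of the $|\bar\Sigma|^n$ words above and $u$ is equal on matched cells. Its size is $2^{nR_2}$.

A matched pair contributes $b$ and $a+(e+\nu_c)b$ to the output, and these two values can be prescribed freely. So every ${\bf y}\in{\cal Y}^n$ is produced with probability $1$ by some pair of codewords. The sum in (\ref{eqPc}) equals $|{\cal Y}|^n$.
\end{proof}

\section{Codes attaining the counting bound}\label{secCodes}

In Lemmas~\ref{lemSelect} and~\ref{lemIso} we fix $\ell$ and assume equality in (\ref{eqCount}).

Entropy is now measured in units of $\ell$ bits, so a uniform element of $\F$ has entropy $1$. We write $x\lesssim x'$ if $x\le x'+Cn/\ell$ for all sufficiently large $n$, where $C$ can be computed from ${\cal S}$ and does not depend on $\ell$. We write $x\approx x'$ if the inequality holds in both directions. Terms $o(n)$ are absorbed in this notation, and ``nearly all'' means all but $\lesssim0$. Hamming distance is denoted by $d(\cdot\,,\cdot)$.

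\medskip

\begin{lemma}\label{lemSelect}
{\em Let $h$ be a positive integer computed from ${\cal S}$. For all large $n$ there is a set ${\cal L}\subseteq\Sigma^n$ with the following properties. Its visible parts form a fraction $2^{-o(n)}$ of $\bar\Sigma^n$. Each of its words satisfies (\ref{eqLocal}) at all but $o(n)$ times. For any collection of at most $h$ of its words, there is a random $p\in{\cal X}_1^n$ such that every $\sigma$ in the collection satisfies}
\begin{equation}\label{eqBasic}
H\big(o(p,\sigma)\big)=H(p)\approx2N,\qquad H\big(u(p,\sigma)\big)\lesssim N.
\end{equation}
\end{lemma}

\begin{proof}
Take an optimal code with $M_k=2^{nR_k}$. The sum in (\ref{eqPc}) is $|{\cal Y}|^n2^{-\delta_nn}$, where $\delta_n\to0$. So at least $|{\cal Y}|^n2^{-\delta_nn-1}$ of its terms are at least $2^{-\delta_nn-1}$. For each such ${\bf y}$, take a maximizing pair of codewords $p$ and $(\sigma,u)$. Every inconsistent time contributes a factor at most $1/2$, so there are $o(n)$ such times.

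Thus ${\bf y}$ is within distance $o(n)$ of the {\em ideal output} $\big(\bar\sigma,o(p,\sigma)\big)$, and $u$ is within distance $o(n)$ of $u(p,\sigma)$. Keep one pair $(p,\sigma)$ for each ideal output that occurs. A Hamming ball of radius $o(n)$ has size $2^{o(n)}$, so we keep at least $2^{2N\ell-o(n)}|\bar\Sigma|^n$ pairs.

Let ${\cal P}(\sigma)$ be the set of $p$ kept with $\sigma$. On this set $o(\cdot,\sigma)$ is injective, and $u(\cdot,\sigma)$ takes at most $2^{nR_2+o(n)}$ values.

There are at most $2^{2N\ell}$ codewords $p$. Each is kept at most once with each visible word, because $p$ and $\bar\sigma$ determine the ideal output. Hence at least $2^{2N\ell-o(n)}$ of them are each kept with a fraction $2^{-o(n)}$ of the visible words.

Call an intersection ${\cal P}(\sigma_1)\cap\dots\cap{\cal P}(\sigma_h)$ small if it has fewer than $2^{2N\ell-n}|\Sigma|^{-hn}$ elements. The union of all small intersections has at most $2^{2N\ell-n}$ elements. So, for large $n$, one of the codewords found in the previous paragraph lies in no small intersection. Call it $p^*$, and let ${\cal L}=\{\sigma:p^*\in{\cal P}(\sigma)\}$. For $\sigma_1,\dots,\sigma_h\in{\cal L}$, the uniform distribution on $\bigcap_i{\cal P}(\sigma_i)$ satisfies (\ref{eqBasic}).
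\end{proof}

\medskip

The next lemma is the main step. It shows that the two members of every test are related by an approximate isometry.

\medskip

\begin{lemma}\label{lemIso}
{\em To all but a fraction $o(1)$ of the triples $\omega=(\xi,\beta,\gamma)\in(\{\pm1\}^n)^3$ one can assign a word $\sigma(\omega)\in\Sigma^n$ with the following properties. At all but $o(n)$ times, it satisfies (\ref{eqLocal}) and its three visible signs agree with $\omega$. For any two such triples and every $k$,}
\begin{equation}\label{eqIso}
d\big(\varphi_k(\sigma(\omega)),\,\varphi_k(\sigma(\omega'))\big)\ \approx\ d\big(\psi_k(\sigma(\omega)),\,\psi_k(\sigma(\omega'))\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=2K(2m+1)$ be the number of bits in $\nu$. Apply Lemma~\ref{lemSelect} with
\[
h=2^{2m}\Big[\,3+r(|\Lambda|+1)+\tbinom{|\Lambda|+1}{2}^r\,\Big].
\]
By Fact~\ref{factBlow}, for all but a fraction $o(1)$ of $\tau\in\bar\Sigma^n$ we can fix a word $\sigma[\tau]\in{\cal L}$ whose visible part is within distance $o(n)$ of $\tau$.

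For $s\in\{0,1\}^{2m}$, the {\em shift} $\tau+s$ is obtained by adding $s$, modulo $2$, to the tags $(\eta,\zeta)$ at every time. Call $\tau$ {\em regular} if $\sigma[\tau+s]$ is defined for all $s$. All but a fraction $o(1)$ of the visible words are regular, and shifts of regular words are regular.

\smallskip
{\em Step 1: agreement sets separate the points.} Let ${\cal T}$ be a set of at most $h$ regular words, closed under shifts. Let $p$ be the random variable given by Lemma~\ref{lemSelect} for the words $\sigma[\tau]$, $\tau\in{\cal T}$.

For a set $B$ of cells, let $B^c$ be its complement, and let $B^0$, $B^1$ be its parts on the two sides. A subscript $B$ denotes restriction to $B$. The vector $o=o(p,\sigma[\tau])$ has $2N$ coordinates and entropy $\approx2N$. Hence
\begin{equation}\label{eqLower}
H(p_B)\ \ge\ H(o_B)\ \gtrsim\ |B|.
\end{equation}
Call $B$ a {\em separator} if $I(p_B;p_{B^c})\approx0$. Applying (\ref{eqLower}) to $B$ and $B^c$, we see that a separator satisfies
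\begin{equation}\label{eqSep}
H(p_B)\approx|B|.
\end{equation}
The function $B\mapsto I(p_B;p_{B^c})$ is nonnegative, symmetric and submodular. So complements, unions and intersections of separators are separators. The number of such operations below is bounded in terms of ${\cal S}$ alone, which keeps the implied constants under control. Changing a separator by $o(n)$ cells also gives a separator.

Fix $\tau\in{\cal T}$. Choose two shifts of it so that, at every time, the three words differ pairwise both in $\eta_1$ and in $\zeta_1$. Let $u,u',u''$ be the corresponding vectors $u(p,\sigma[\,\cdot\,])$, with $u$ belonging to $\tau$. Their slopes differ pairwise in all but $o(n)$ cells. So any two of the vectors determine $p$ outside these cells, and have joint entropy $\approx2N$. By (\ref{eqBasic}), each has entropy $\approx N$, and each two have mutual information $\approx0$. For every $B$ we therefore have
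\[
H(p_B)\approx H(u_B)+H(u'_B)\approx H(u_B)+H(u''_B)\approx H(u'_B)+H(u''_B),
\]
which gives
\begin{equation}\label{eqHalf}
H(u_B)\ \approx\ H(u'_B)\ \approx\ \tfrac12H(p_B).
\end{equation}

Now take any $\tilde\tau\in{\cal T}$, with the vector $\tilde u$. The {\em agreement set} $G$ of $\tau$ and $\tilde\tau$ consists of the cells in which $\sigma[\tau]$ and $\sigma[\tilde\tau]$ have equal slopes. The vector $u_G$ is a function of $u$, and also of $\tilde u$. The pair $(u,\tilde u)$ determines $p_{G^c}$, and hence $u'_{G^c}$. Consequently
\begin{align*}
2N\ &\gtrsim\ H(u)+H(\tilde u)\ \ge\ H(u_G)+H(u,\tilde u)\\
&\ge\ H(u_G)+H(u,u'_{G^c})\ \approx\ \tfrac12H(p_G)+N+\tfrac12H(p_{G^c}).
\end{align*}
Thus $H(p_G)+H(p_{G^c})\lesssim H(p)$, and every agreement set is a separator.

\smallskip
{\em Step 2: separators are balanced.} We construct a set ${\cal T}_0$ of regular words such that, whenever ${\cal T}\supseteq{\cal T}_0$, every separator satisfies
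\begin{equation}\label{eqBalance}
|B^0|\approx|B^1|.
\end{equation}
Fix a regular word $\tau_*$. Let $\lambda_*(t)\in\Lambda^{2K}=\{0,1\}^r$ be the vector of side-$1$ slopes of $\sigma[\tau_*]$ at time $t$. Draw $r$ batches of $|\Lambda|+1$ visible words, all independent and uniform.

Let $J$ be a choice of one pair of words from each batch. Define $\Delta_J(t)\in\{0,1\}^r$ by taking, for each chosen pair, the sum modulo $2$ of the first bits of its two tags $\zeta$ at time $t$. Let $\tau_J$ be the visible word with
\[
\nu(t)=\lambda_*(t)+\Delta_J(t),
\]
and with its other components drawn independently and uniformly. Each $\tau_J$ is uniform on $\bar\Sigma^n$. So with probability $1-o(1)$, all words of the batches and all $\tau_J$ are regular. Fix such an outcome, and let ${\cal T}_0$ consist of these words and $\tau_*$.

Let $G_J$ be the intersection of the agreement sets of the $r$ pairs in $J$. It is a separator by Step~1. In any cell, two words of each batch have equal slopes, so the sets $G_J$ cover all cells.

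Outside $o(n)$ times, a side-$1$ cell at time $t$ can lie in $G_J$ only if $\Delta_J(t)=0$, since its slope contains the first bit of $\zeta$. In such a cell, (\ref{eqViews}) gives $o_c(p,\sigma[\tau_J])=u_c(p,\sigma[\tau_*])$. For a separator $B\subseteq G_J$, we now obtain from (\ref{eqLower}), (\ref{eqHalf}) and (\ref{eqSep}) that
\[
|B^1|\ \lesssim\ H\big(o_{B^1}(p,\sigma[\tau_J])\big)\ \lesssim\ H\big(u_B(p,\sigma[\tau_*])\big)\ \approx\ \tfrac12|B|.
\]
That is, $|B^1|\lesssim|B^0|$. Any separator is a disjoint union of separators, one inside each $G_J$, so it satisfies the same inequality. Applying this also to its complement proves (\ref{eqBalance}).

\smallskip
{\em Step 3: each test is balanced separately.} Let $\tau,\tau'$ be regular words with the same tags. Let ${\cal T}$ consist of all shifts of ${\cal T}_0\cup\{\tau,\tau'\}$, so that $|{\cal T}|\le h$. Let $C_k$ be the set of all cells of test $k$.

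Consider the cells in which the words $\sigma[\tau+s]$, over all $s$, show at least $2^{m_k}$ different slopes. This set is a Boolean combination of agreement sets, and so it is a separator. It contains all but $o(n)$ cells of $C_k\cup\dots\cup C_K$, because their slopes contain $\eta_k$ or $\zeta_k$. It contains no cell of a test $j<k$, because such a cell has at most $2^{2m_j+1}<2^{m_k}$ possible slopes. Taking differences, we find that each $C_k$ is a separator. By (\ref{eqBalance}), the agreement set $G$ of any two words of ${\cal T}$ satisfies
\begin{equation}\label{eqPerTest}
\big|(C_k\setminus G)^0\big|\ \approx\ \big|(C_k\setminus G)^1\big|.
\end{equation}

\smallskip
{\em Step 4: removing the tags.} Fix $k$, and consider the $2^{2m_k}$ shifts $s$ that change only the bits of $\eta_k$ and $\zeta_k$. For two different such shifts, the words $\sigma[\tau+s]$ have different slopes in nearly all cells of $C_k$ on at least one side. By (\ref{eqPerTest}), this holds on both sides. The same is true of $\sigma[\tau']$ and $\sigma[\tau+s]$ for $s\ne0$.

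A tag cell of test $k$ has exactly $2^{2m_k}$ possible slopes. In nearly all such cells, the words $\sigma[\tau+s]$ use each slope once, and $\sigma[\tau']$ avoids the slopes with $s\neq0$. So $\sigma[\tau']$ and $\sigma[\tau]$ agree in nearly all tag cells.

When they agree in a tag cell, they disagree in the accompanying data cell exactly when $\varphi_k$ differs (side $0$) or $\psi_k$ differs (side $1$). Hence (\ref{eqPerTest}) for $\tau,\tau'$ states that the distances in $\varphi_k$ and in $\psi_k$ are approximately equal.

Finally, by averaging, fix words $\eta,\zeta,\nu$ such that $(\omega,\eta,\zeta,\nu)$ is regular for all but a fraction $o(1)$ of $\omega$. Then $\sigma(\omega)\triangleq\sigma[(\omega,\eta,\zeta,\nu)]$ has the required properties.
\end{proof}

\medskip

It remains to recognize approximate isometries of the cube as signed permutations.

\medskip

\begin{lemma}\label{lemCube}
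{\em Let $U,V\in\{\pm1\}^n$ and $e\ge0$ be functions on a finite probability space, with $U$ uniform and $\E\,e\le\delta n$. Suppose that for all $\omega,\omega'$,}
\[
\big|\,d(V(\omega),V(\omega'))-d(U(\omega),U(\omega'))\,\big|\ \le\ e(\omega)+e(\omega').
\]
{\em Then $\E\,d(V,AU)=O(\delta n)$ for some signed permutation matrix $A$, with an absolute implied constant.}
\end{lemma}

\begin{proof}
For each $u$, choose $\omega$ minimizing $e$ subject to $U(\omega)=u$, and put $g(u)=V(\omega)$. Then $\E\,d(V,g(U))\le2\delta n$. For any random pair $(u,u')$ with uniform marginals,
\begin{equation}\label{eqCoupling}
\big|\,\E\,d(g(u),g(u'))-\E\,d(u,u')\,\big|\ \le\ 2\delta n.
\end{equation}
Let $W_j$ be the Fourier weight of degree $j$, averaged over the $n$ coordinates of $g$. For independent $u,u'$, (\ref{eqCoupling}) gives $W_0\le4\delta$. For independent coordinate pairs with correlation $1/2$, it gives
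\[
\tfrac12-4\delta\ \le\ \sum_j2^{-j}W_j\ \le\ W_0+\tfrac14+\tfrac14W_1.
\]
So $W_1\ge1-32\delta$. By Fact~\ref{factFKN}, there is a map $\tilde g$ with coordinates $\tilde g_t(u)=\pm u_{\pi(t)}$, such that $\E\,d(g(U),\tilde g(U))=O(\delta n)$.

Now obtain $u'$ from $u$ by flipping all coordinates outside the range of $\pi$. Then $\tilde g(u)=\tilde g(u')$, so by (\ref{eqCoupling}) there are only $O(\delta n)$ such coordinates. Changing $O(\delta n)$ values of $\pi$ makes it a permutation.
\end{proof}

\medskip

{\em Proof of Theorem~\ref{thmMain}:} Suppose that equality holds in (\ref{eqCount}) for the channel with parameter $\ell$. Let $\omega=(\xi,\beta,\gamma)$ be uniform. Let $v_w,\beta_z,\gamma_z$ be the sign vectors of the word $\sigma(\omega)$ from Lemma~\ref{lemIso}, chosen arbitrarily where this word is undefined. Write $V\sim V'$ for $\E\,d(V,V')\approx0$.

Suppose that $\varphi_k(\sigma(\omega))\sim U$ for some uniformly distributed $U=U(\omega)$. By (\ref{eqIso}), Lemma~\ref{lemCube} applies to $V=\psi_k(\sigma(\omega))$. We take $e=d(\varphi_k(\sigma(\omega)),U)+Cn/\ell$, and $e=n$ for the exceptional $\omega$. It follows that $\psi_k(\sigma(\omega))\sim BU$ for some signed permutation matrix $B$.

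In particular, the tests (\ref{eqTest1}) give signed permutation matrices with $\beta_z\sim A_z\beta$ and $\gamma_z\sim A'_z\gamma$. We claim that
\begin{equation}\label{eqInduction}
v_w\sim w(A)\,\xi\qquad\text{for all }w\in{\cal W}.
\end{equation}
This holds for $w=\emptyset$. Let $w=zw'$, and assume it for $w'$. The vector $U=w'(A)\xi$ is uniform and independent of $(\beta,\gamma)$, so $\maj(U,\beta,\gamma)$ is uniform as well. The tests (\ref{eqTest2}) give signed permutation matrices $B,B'$ with $v_w\sim BU$ and
\[
\maj(BU,\ A_z\beta,\ A'_z\gamma)\ \sim\ B'\maj(U,\beta,\gamma).
\]
In any one coordinate, the two sides involve at most six independent uniform signs. So they are either the same function, or they differ with probability at least $2^{-6}$. If they are the same function, their degree-one Fourier coefficients show that the corresponding rows of $B$, $A_z$, $A'_z$ and $B'$ coincide. Hence $B$ and $A_z$ agree in nearly all rows, which proves (\ref{eqInduction}).

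By (\ref{eqLocal}) and (\ref{eqInduction}), the expected number of nonzero coordinates of $f(A)\xi$ is $\approx0$ for every $f\in{\cal S}$. A nonzero row of $f(A)$ gives a nonzero coordinate with probability at least $1/2$. Therefore, for large $n$, every $f(A)$ has at most $C_*n/\ell$ nonzero rows. The constant $C_*$ can be computed from ${\cal S}$ and does not depend on $\ell$.

The algorithm computes ${\cal S}$, $\kappa$ and $C_*$, chooses an integer $\ell>\max\{2m,\,C_*/\kappa\}$, and outputs the channel of Section~\ref{secChannel} with the rates (\ref{eqRates}). If the machine halts, equality holds in (\ref{eqCount}) by Lemma~\ref{lemDirect}. If equality holds, the matrices just found and Lemma~\ref{lemEq} show that the machine halts. $\square$

\section{Uncomputability for fixed gradient}\label{secGrad}

For $\rho\in[0,1]^2$, the intercept of the supporting plane of $E_c$ with gradient $\rho$ is
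\begin{equation}\label{eqE0}
E_0(\rho)\triangleq\inf_{R\,\ge\,0}\big\{E_c(R)-\rho_1R_1-\rho_2R_2\big\}.
\end{equation}
For one sender, this is the quantity found by the fixed-slope iterations of \cite{Arimoto76}, \cite{JO20}, \cite{TSZ20}.

\medskip

\begin{thm}\label{thmGrad}
{\em No algorithm returns a number within $1$ of $E_0(\rho)$ for every two-sender MAC with finite alphabets and positive rational transition probabilities, and every rational $\rho\in[0,1]^2$.}
\end{thm}

\medskip

The theorem follows from Corollary~\ref{corMain} and the next lemma.

\medskip

\begin{lemma}\label{lemDual}
{\em The function $E_0$ is Lipschitz in $\rho_k$ with constant $\log|{\cal X}_k|$. For $R_1,R_2>0$,}
\begin{equation}\label{eqDual}
E_c(R)=\max_{\rho\in[0,1]^2}\big\{E_0(\rho)+\rho_1R_1+\rho_2R_2\big\}.
\end{equation}
\end{lemma}

\begin{proof}
By definition, $E_c$ is nondecreasing in each rate. Repeating codewords shows that raising a rate by $\delta$ raises $E_c$ by at most $\delta$. Concatenation of codes shows that $E_c$ is convex. So at every positive $R$ it has a subgradient in $[0,1]^2$, which gives (\ref{eqDual}).

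For $R_k\ge\log|{\cal X}_k|$, sender $k$ can use all input words. The largest sum in (\ref{eqPc}) then no longer depends on $R_k$, and $E_c$ grows in $R_k$ with slope $1$. Hence the infimum in (\ref{eqE0}) can be restricted to $R_k\le\log|{\cal X}_k|$, which gives the Lipschitz bound.
\end{proof}

\medskip

{\em Proof of Theorem~\ref{thmGrad}:} The $r$-fold product channel has the intercept $rE_0(\rho)$. So an algorithm with error $1$ would give $E_0(\rho)$ to any accuracy. By Lemma~\ref{lemDual}, maximizing over a finite grid of $\rho$ would give $E_c(R)$ to any accuracy at positive rates. Since $E_c$ is $1$-Lipschitz in each rate, this extends to all rates, contradicting Corollary~\ref{corMain}. $\square$

\end{document}
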